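# Multi-index assignment polytopes of large order have diameter two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the graph of the $(k,s)$ assignment polytope of order $n$, where $1\le s<k$. This family includes the axial assignment polytopes and the convex hulls of Latin squares, of sets of mutually orthogonal Latin squares and of Latin hypercubes. We prove that there is an absolute constant $n_0$ such that every non-empty member of order $n\ge n_0$ has diameter two. For large orders, this extends the theorem of Balinski and Russakoff from the Birkhoff polytope to the whole family. For $k\ge3$ we also show that every vertex is adjacent to a fraction $1-o(1)$ of all vertices as $n\to\infty$, uniformly in $k$ and $s$.

*AMS classification:* 90C57; 52B05; 05B15; 60C05

*Keywords:* Polyhedral combinatorics; Multi-index assignment; Diameter; Adjacency; Latin square

## 1. Introduction

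The graph of a polytope records which solutions are one edge apart. For the two-index assignment problem this graph is well understood. Balinski and Russakoff [4] showed that it has diameter two for every order $n\ge4$, although each vertex is adjacent to only about a fraction $e/n$ of the others. Padberg and Rao [14] obtained the same bound on the diameter for several other polytopes, including that of the asymmetric travelling salesman problem.

Appa, Magos and Mourtos [1] placed the two-index problem in the family of $(k,s)$ assignment problems, and proposed to study the associated polytopes together. The cases $s=1$ and $s=2$ are the axial and the planar problems. In general the solutions are the orthogonal arrays of strength $s$ and index one. Work on these polytopes has concentrated on facets [1,3,8] and on dimension [1,5,12]. For the graph, the adjacency criterion for set partitioning and set packing [2,6] bounds the diameter by $n^s$. We know of no earlier bound independent of $n$ for any $s\ge2$, even for Latin squares. One difficulty is that the solutions have no known description, and for many parameters their existence is open.

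In this paper we show that every non-empty $(k,s)$ assignment polytope with $1\le s<k$ has diameter two, provided that its order exceeds an absolute constant. The parameters $k$ and $s$ may grow with $n$. Thus the result covers complete sets of mutually orthogonal Latin squares, as well as Latin hypercubes of arbitrary dimension. We further show that, for $k\ge3$, the fraction of vertices not adjacent to a given vertex tends to zero as $n\to\infty$, uniformly in $k$ and $s$. The Birkhoff polytope is therefore the only member of the family whose graph is sparse at large orders.

The proof of the diameter theorem needs no construction of orthogonal arrays. It uses only the interchanges of [1], which relabel the values of an index. We show that a random relabelling of any solution is likely to be adjacent to any other given solution.

Section 2 gives the formulation and the adjacency criterion. The axial case, which reduces to a classical fact about random permutations, is treated in Section 3. Section 4 examines the relative position of two Latin squares. Section 5 passes to general $(k,s)$ and proves the main results, Theorems 13 and 15.

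## 2. The $(k,s)$ assignment problem

### 2.1. Mathematical formulation

Let $K=\{1,\dots,k\}$, $M=\{1,\dots,n\}$ and $1\le s<k$. There is a variable $x_w$ for each tuple $w\in M^k$, and the constraints are

$$\sum\{x_w:\ w|_S=v\}=1\qquad\text{for all }S\subseteq K,\ |S|=s,\ v\in M^S. \tag{1}$$

The non-negative vectors satisfying (1) form the relaxation $P_n^{(k,s)}$. A *solution* is a 0–1 vector satisfying (1), and the convex hull of the solutions is the *assignment polytope* $P_{n;I}^{(k,s)}$. We identify a solution with its set of $n^s$ tuples. If $s\ge2$, $n\ge2$ and a solution exists, then by [1, Proposition 8]

$$k-s\le n-1. \tag{2}$$

All constants implied by $O(\cdot)$ are absolute. Unless stated otherwise, $n$ is assumed to exceed a sufficiently large absolute constant.

### 2.2. Adjacency and interchanges

For solutions $x,y$, let $\Gamma(x,y)$ be the bipartite graph with the tuples of $x$ on one side and those of $y$ on the other. Two tuples are joined if they agree in at least $s$ indices. A tuple of $x\cap y$ gives an isolated edge, which we call a *trivial* component. Agreement in the first $s$ indices defines a perfect matching. Hence each component has equally many tuples on both sides, and this number is its *size*.

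The following criterion is standard [2,6].

**Lemma 1.** *The solutions $x$ and $y$ are adjacent on $P_{n;I}^{(k,s)}$ if and only if $\Gamma(x,y)$ has exactly one non-trivial component. In that case they are also adjacent on $P_n^{(k,s)}$.*

**Proof.** Consider the face of $P_n^{(k,s)}$ on which all variables outside $x\cup y$ vanish. On this face, (1) says that the variables of $x\cap y$ equal one, and that the two variables on each edge of a non-trivial component sum to one. So the face is a cube with one dimension for each non-trivial component. Its vertices are solutions, so it is also a face of $P_{n;I}^{(k,s)}$. Finally, $x$ and $y$ are opposite vertices of this cube. □

**Remark 2.** For $n\ge4$ the graph of a non-empty assignment polytope is not complete. Let $x'$, $x''$ and $y$ arise from $x$ by applying to the last index the interchange $1\leftrightarrow2$, the interchange $3\leftrightarrow4$, and both. These four solutions are distinct, and $x+y=x'+x''$.

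For a $k$-tuple $\pi=(\pi_1,\dots,\pi_k)$ of permutations of $M$, write $\pi(w)=(\pi_1(w_1),\dots,\pi_k(w_k))$. If $z$ is a solution, then so is

$$z^\pi=\{w:\ \pi(w)\in z\}.$$

## 3. The axial assignment polytopes

Two random permutations usually generate a transitive group [7]. This settles the axial case.

**Proposition 3.** *For $k\ge3$, every vertex of $P_{n;I}^{(k,1)}$ is adjacent to all but a fraction $O(1/n)$ of the vertices.*

**Proof.** A solution has the form $y=\{(r,y_2(r),\dots,y_k(r)):r\in M\}$, where the $y_i$ are permutations. In $\Gamma(x,y)$, the tuples of $x$ with first entries $r$ and $x_i^{-1}y_i(r)$ have a common neighbour.

For fixed $x$ and uniformly random $y$, the permutations $x_2^{-1}y_2$ and $x_3^{-1}y_3$ are independent and uniform. They have a common non-empty proper invariant set with probability at most $\sum_{1\le j\le n/2}\binom nj^{-1}=O(1/n)$. Otherwise $\Gamma(x,y)$ is connected. □

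## 4. The Latin square polytope

In this section $(k,s)=(3,2)$, and the three indices are called row, column and symbol. Fix Latin squares $x$ and $z$. Let $\pi=(\alpha,\beta,\gamma)$ consist of independent permutations, each uniform subject to taking prescribed values at no more than two points. We call these points *pinned*. They will be needed in Section 5. A component of $\Gamma(x,z^\pi)$ is the *giant* if its size exceeds $n^2/2$.

Let $x_r$ be the bijection from columns to symbols given by row $r$ of $x$, and define $z_r$ likewise. Put

$$\sigma_r=x_r^{-1}\gamma^{-1}z_{\alpha(r)}\beta .$$

The tuples of $x$ in cells $(r,c)$ and $(r,\sigma_r(c))$ have a common neighbour. Hence each cycle of $\sigma_r$, called a *row cycle*, lies in one component. Column cycles are defined in the same way, and every statement below has a transposed version.

A permutation $\sigma$ *induces* a permutation $\sigma_A$ on a set $A$, obtained by deleting all other points from its cycles. If $\kappa$ is supported on $A$, then $(\sigma\kappa)_A=\sigma_A\kappa$. In particular, given $\alpha$ and $\gamma$, the permutation induced by $\sigma_r$ on the unpinned columns is uniform. So $\sigma_r$ has $O(\log n)$ cycles on average, and for an unpinned column $c$,

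$$\Pr(\text{the cycle of }\sigma_r\text{ through }c\text{ has length}\le L\mid\alpha,\gamma)\le \frac{L}{n-2}. \tag{3}$$

For a set $R$ of columns, let $\mu(R)$ be the fraction of rows $r$ for which $R$ lies in a single cycle of $\sigma_r$. The next lemma shows that different rows behave almost independently. Its use of the least degree of a non-linear representation follows the idea of Gowers [9].

**Lemma 4.** *Let $2\le m\le n^{1/10}$. The average of $\mathbb E(\mu(R)-1/m)^2$ over all $m$-sets $R$ of columns is $O(m^2/n)$.*

**Proof.** Only a fraction $O(m/n)$ of the sets contain a pinned column, so fix a set $R$ containing none. Let $F_r$ be the indicator that $R$ lies in one cycle of $\sigma_r$, minus $1/m$. It suffices to prove that $|\mathbb E F_rF_{r'}|=O(m^2/n)$ for $r\ne r'$.

Condition on $\alpha$, and put $\zeta_1=z_{\alpha(r)}$ and $\zeta_2=z_{\alpha(r')}$. Since $z$ is a Latin square, $\varphi=\zeta_1^{-1}\zeta_2$ has no fixed point. Let $Z$ consist of those $d$ for which $d$ is a prescribed value of $\beta$, or one of $\zeta_1(d),\zeta_2(d)$ is a prescribed value of $\gamma$. Then $|Z|\le6$. Choose $U\subseteq M$ by independent fair coins and set

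$$D=\{d\in U\setminus Z:\ \varphi(d)\notin U\}.$$

The sets $\zeta_1(D)$ and $\zeta_2(D)=\zeta_1(\varphi(D))$ are disjoint.

Given $\beta$ and $\gamma$, the event $\beta(R)\subseteq D$ has probability $4^{-m}$ if $\beta(R)$ is disjoint from $Z\cup\varphi\beta(R)$, and probability zero otherwise. The first case has probability $1-O(m^2/n)$. We may therefore condition on $\beta(R)\subseteq D$, at the cost of an error $O(m^2/n)$. Given $\beta$, this fixes only $2m$ coins. By Chebyshev's inequality, $N=|D|$ is then at least $n/8$ with probability $1-O(1/n)$. Fix such a set $D$.

Let $h,h_1,h_2$ be independent uniform elements of $\mathrm{Sym}(D)$. The permutations $\hat h_i=\zeta_ih_i\zeta_i^{-1}$, $i=1,2$, have disjoint supports and so commute. Replacing $\beta$ by $h\beta$ and $\gamma^{-1}$ by $\gamma^{-1}\hat h_1\hat h_2$ preserves the conditional distribution. It turns $\sigma_r$ and $\sigma_{r'}$ into

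$$x_r^{-1}\gamma^{-1}\hat h_2\,\zeta_1\,(h_1h)\,\beta\qquad\text{and}\qquad x_{r'}^{-1}\gamma^{-1}\hat h_1\,\zeta_2\,(h_2h)\,\beta .$$

Thus, for fixed $\beta$ and $\gamma$, we have $F_r=\Psi(h_1h,h_2)$ and $F_{r'}=\Phi(h_1,h_2h)$, with $|\Psi|,|\Phi|\le1$. The mean of their product is $\langle\Psi,T\Phi\rangle$, where

$$(T\Phi)(\kappa_1,\kappa_2)=\mathbb E_h\,\Phi(\kappa_1h^{-1},\kappa_2h).$$

On an irreducible constituent $\rho\otimes\rho'$ of the regular representation of $\mathrm{Sym}(D)^2$, the operator $T$ acts as $\mathbb E_h\,\rho(h^{-1})\otimes\rho'(h)$. By Schur orthogonality, this is zero for inequivalent $\rho,\rho'$. For $\rho=\rho'$ it is $1/\dim\rho$ times the map exchanging the two factors. Every irreducible representation other than the trivial and sign representations has degree at least $N-1$. Therefore

$$|\langle\Psi,T\Phi\rangle|\le|\mathbb E\Phi|+|\mathbb E\,\Phi(\kappa_1,\kappa_2)\operatorname{sgn}(\kappa_1\kappa_2)|+\frac1{N-1}.$$

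Fix the first argument of $\Phi$. As the second varies, the permutation induced on $\beta^{-1}(D)\supseteq R$ is uniform. In a uniform permutation, $m$ given points lie in one cycle with probability $1/m$. Hence $\mathbb E\Phi=0$.

To estimate the second term, build that permutation from the one induced on $R$ by inserting the other points one at a time. Of the $j+1$ ways to insert a point into a permutation of $j$ points, one preserves the sign and $j$ reverse it. The second term is thus at most

$$\frac1m\prod_{j=m}^{N-1}\frac{j-1}{j+1}=\frac{m-1}{N(N-1)}.$$

The result follows. □

**Lemma 5.** *Each of the following holds with probability $1-O(n^{-1/100})$.*

*(i) There is a giant, and it contains all but $O(n^{39/20})$ tuples of $x$.*

*(ii) The giant contains a given tuple $w\in x$, provided that $\pi(w)$ is prescribed, $\pi(w)\notin z$, and no other tuple of $x$ in the row of $w$ has all three entries pinned.*

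**Proof.** (i) Let $m=\lfloor n^{1/10}\rfloor$. Call a column cycle *dominant* if its length is at least $(1-m^{-1/2})n$, and let $H_0$ be the set of columns having such a cycle. In any other column, the fraction of $m$-sets of rows lying in one cycle is at most $(1-m^{-1/2})^{m-1}\le1/(6m)$. By the transpose of Lemma 4, the mean of this fraction over all columns is at least $1/(2m)$ with probability $1-O(m^4/n)$. In that case $|H_0|\ge n/(3m)$.

Write $\mu(c,c')=\mu(\{c,c'\})$. By Markov's inequality and Lemma 4 for pairs, we may also assume that there are at most $n^{21/20}$ row cycles in total and that

$$\sum_{c,c'}\big(\mu(c,c')-\tfrac12\big)^2\le n^{3/2}. \tag{4}$$

At most $16n^{3/2}$ pairs then have $\mu(c,c')<1/4$. So there are $c_0\in H_0$ and $H\subseteq H_0$, with $|H|=\delta n$ and $\delta\ge1/(4m)$, such that $\mu(c_0,c)\ge1/4$ for all $c\in H$. The dominant cycles of $c_0$ and $c$ together miss fewer than $n/4$ rows, so some row cycle meets both. Consequently all dominant cycles in the columns of $H$ lie in one component $C$.

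Put $f=\mathbf 1_H-\delta$, and regard each row cycle $Y$ as a set of columns. Since $\sum_cf(c)=0$ and $\sum_c f(c)^2\le\delta n$, inequality (4) gives

$$\sum_Y\big(|Y\cap H|-\delta|Y|\big)^2=n\sum_{c,c'}f(c)f(c')\big(\mu(c,c')-\tfrac12\big)\le\delta n^{11/4}.$$

By the Cauchy–Schwarz inequality, $\sum_Y\big||Y\cap H|-\delta|Y|\big|\le\delta^{1/2}n^{19/10}$. The row cycles outside $C$ contain at most $\delta n^2m^{-1/2}$ cells in the columns of $H$. Their total length is therefore at most

$$n^2m^{-1/2}+\delta^{-1/2}n^{19/10}=O(n^{39/20}).$$

(ii) Put $\theta=n^{-1/100}$, and let $w$ occupy cell $(r,c)$. Its successor on its row cycle is a different tuple, with symbol $\gamma^{-1}z_{\alpha(r)}\beta(c)$. If this symbol is pinned, the hypothesis shows that the successor's column is unpinned. Otherwise the symbol is uniform among the unpinned symbols, and the column is unpinned with probability $1-O(1/n)$. That column is determined by $\gamma$. So, by (3), the row cycle of $w$ has length at least $\theta n$ with probability $1-O(\theta)$.

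Next take an unpinned column $c'$. With probability $1-O(1/n)$, the value $z_{\alpha(r)}\beta(c')$ is not a prescribed value of $\gamma$, and the successor of $(r,c')$ on its column cycle lies in an unpinned row. By the transpose of (3), this cycle is shorter than $\theta^2n$ with probability $O(\theta^2)$. Hence, with probability $1-O(\theta)$, fewer than $\theta n/2$ cells of row $r$ have such a short column cycle.

When both events occur, the component of $w$ has size at least $\theta^3n^2/2$. This exceeds the bound in (i), so the component is the giant whenever (i) holds. □

## 5. The $(k,s)$ assignment polytope

Let $s\ge2$, and fix solutions $x$ and $z$, possibly equal. Let $\pi_1,\dots,\pi_k$ be independent uniform permutations. Put $\Gamma=\Gamma(x,z^\pi)$, $S=\{1,\dots,s\}$ and $\varepsilon=10^{-9}$. The first $s$ entries identify $x$ with the grid $M^s$.

For $a\in K\setminus S$, call $w\in x$ *$a$-free* if the tuple of $z^\pi$ that agrees with $w$ on $S$ differs from it at index $a$. This is determined by $\pi(w)$ and has probability $1-1/n$. A tuple lies in a non-trivial component exactly when it is $a$-free for some $a$.

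A non-trivial component is *large* if its size is at least $n^{(1-6\varepsilon)s}$, and *small* otherwise. We bound the probabilities of having two large components and of having a small one.

### 5.1. Large components

Choose three indices $B\subseteq S\cup\{a\}$, and fix the values of the other $s-2$ indices of $S\cup\{a\}$. We call this a *plane*. The tuples of a solution with those values, restricted to $B$, form a Latin square. The graph of the two squares obtained from $x$ and $z^\pi$ is a subgraph of $\Gamma$.

**Lemma 6.** *Let $s\ge6$, and let $w,w'\in x$ differ in at most four indices of $S\cup\{a\}$. The probability that both are $a$-free and lie in different components is at most $n^{-\lfloor(s-3)/3\rfloor/200}$.*

**Proof.** Ignore the indices outside $S\cup\{a\}$, and let $J$ be the set on which $w$ and $w'$ differ. Condition on $\pi(w)$ and on all $\pi_j$ with $j\in J$. Suppose that both tuples are $a$-free.

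Let $B$ be a triple of indices disjoint from $J$. By changing one index of $J$ at a time, we obtain at most five parallel $B$-planes, leading from that of $w$ to that of $w'$. Let $X_q$ be the square of $x$ in the $q$th plane, and $Z_q$ the square of $z$ in its image. The conditioning fixes all these squares. The three permutations in $\pi_B$ remain random, with one pinned point each. By Lemma 5, with probability $1-O(n^{-1/100})$ all these planes have giants, the first containing $w$ and the last containing $w'$.

We now join consecutive giants. Call $y\in X_q$ a *link* if it has no pinned entry and $\pi_B(y)\in Z_{q+1}$. A link gives a tuple of $x$ in plane $q$ and a tuple of $z^\pi$ in plane $q+1$. They differ in only one index, so they are joined in $\Gamma$. Moreover $\pi_B(y)\notin Z_q$ and $y\notin X_{q+1}$, since two tuples of one solution cannot differ in only one index.

Each of the $n^2-O(n)$ candidates is a link with probability $(1+O(1/n))/n$. Two candidates are both links with probability at most $n^4/(n-2)^6$ if they share no entry, and at most $n^3/(n-2)^5$ if they share one. The number of links thus has mean $n+O(1)$ and variance $O(n)$. It is at least $n/2$ with probability $1-O(1/n)$.

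Condition further on $\pi_B(y)=\hat y\in Z_{q+1}$, which pins a second point of each permutation. Apply Lemma 5(ii) to $y$ in plane $q$. Apply it also to $\hat y$ in plane $q+1$, exchanging the two squares and inverting $\pi_B$. Its last hypothesis excludes only one row for $y$ and one row for $\hat y$, and these account for $O(1)$ links on average. So the expected number of links that fail to join two giants is $O(n^{99/100})$. By Markov's inequality, some link joins them with probability $1-O(n^{-1/100})$.

We have found an event, depending only on $\pi_B$, that connects $w$ to $w'$ and fails with probability at most $n^{-1/200}$. There are $\lfloor(s-3)/3\rfloor$ disjoint choices of $B$, and their events are independent. □

**Proposition 7.** *Two given tuples $w,w'\in x$ lie in different non-trivial components with probability at most $n^{-100\varepsilon s}$. Consequently, $\Gamma$ has two large components with probability at most $n^{-88\varepsilon s}$.*

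**Proof.** Take a path $w=v^0,\dots,v^s=w'$ in the grid, changing at most one coordinate at each step.

Suppose first that $s<10^4$. Consecutive tuples lie in a common plane, with $a=s+1$. Each is $a$-free with probability $1-1/n$. Conditioning on its image and using Lemma 5(ii), we see that it lies in the giant of that plane with probability $1-O(n^{-1/100})$. So $w$ and $w'$ are connected with probability $1-O(n^{-1/100})$, which suffices.

Now let $s\ge10^4$. Fix $a,a'\in K\setminus S$, and consider the event that $w$ is $a$-free and $w'$ is $a'$-free. For a grid point $v$, let $v+e_i$ be obtained by adding one modulo $n$ to coordinate $i$. Given $\pi_a$, $\pi_{a'}$ and $\pi(v)$, at most two values of $\pi_i(v_i+1)$ prevent $v+e_i$ from being both $a$-free and $a'$-free. These events are independent for different $i$.

Thus, except with probability $(s+1)(2/(n-1))^s$, each $v^q$ has a neighbour $u^q=v^q+e_{i_q}$ that is both $a$-free and $a'$-free. Lemma 6 applies to each consecutive pair of $w,u^0,\dots,u^s,w'$, with $a'$ for the last pair and $a$ for the others. At most $2s^3$ pairs can arise in this way. Summing over $a,a'$ and using (2), the required probability is at most

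$$n^2\Big[(s+1)\Big(\frac2{n-1}\Big)^s+2s^3n^{-s/700}\Big]\le n^{-s/1000}.$$

This proves the first assertion. Two large components contain at least $n^{(2-12\varepsilon)s}$ separated pairs, so the second follows from Markov's inequality. □

### 5.2. Small components

We need two elementary lemmas. The second is a form of Han's inequality [10].

**Lemma 8.** *Let $\sigma$ be a uniform permutation of $M$ subject to $\sigma(p)=b$. Let $G_1,\dots,G_m$ be fixed permutations for which the values $G_q^{-1}(p)$ are distinct and different from $b$. Then $p$ lies in a cycle of length at most $L$ of every $G_q\sigma$ with probability at most $(mL/(n-1))^m$.*

**Proof.** Reveal $\sigma$ along these cycles in turn, and then at the remaining points. The $n-1$ new values appear in uniformly random order. If all the cycles have length at most $L$, the $m$ values $G_q^{-1}(p)$ occur among the first $mL$. □

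**Lemma 9.** *Let $Y\subseteq M^s$ be non-empty, and let $\ell\ge1$. Suppose that each point of $Y$ lies on at least $d$ axis-parallel lines that each contain at least $\ell$ points of $Y$. Then $|Y|\ge\ell^d$.*

**Proof.** For a uniform point $y$ of $Y$, the chain rule for entropy gives

$$\log|Y|=\sum_iH(y_i\mid y_j,\ j<i)\ge\sum_iH(y_i\mid y_j,\ j\ne i)\ge d\log\ell.\qquad\square$$

Fix $a\in K\setminus S$. For each *direction* $i\in S$, define a permutation $g_i$ of $x$ as follows. From $w$, pass to the tuple of $z^\pi$ agreeing with it on $S$. From there, pass to the tuple of $x$ agreeing with the latter on $(S\setminus\{i\})\cup\{a\}$. Each cycle of $g_i$ lies in one grid line and in one component. The fixed points of $g_i$ are exactly the tuples that are not $a$-free.

The *target* $\tau_i(w)$ is the $i$th entry of the tuple of $z$ agreeing with $\pi(w)$ on $(S\setminus\{i\})\cup\{a\}$. If $w$ is $a$-free, then $\tau_i(w)\ne\pi_i(w_i)$.

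Condition on $\pi_a$ and $\pi(w)$, where $w$ is $a$-free. We shall repeatedly use two observations.

**(A)** On the line through $w$ in direction $i$, the map $g_i$ acts on $i$th entries as $G\pi_i$. Here $G$ is fixed by the conditioning, and $G^{-1}(w_i)=\tau_i(w)$. Different directions involve independent permutations.

**(B)** Reveal $\pi_i$ along the cycle $w,g_iw,g_i^2w,\dots$, and then at the remaining points. Call the values $b_0,b_1,\dots,b_{n-1}$. Then $b_1,\dots,b_{n-1}$ is a uniform ordering of $M\setminus\{b_0\}$, and the last tuple of the cycle is the one with value $\tau_i(w)$. For $j\in S\setminus\{i\}$ and positive $p$ less than the cycle length,

$$\tau_j(g_i^pw)=T_j(b_{p-1},b_p),$$

where $T_j$ is determined by $i$ and $\pi(w)$, and each $T_j(b,\cdot)$ is a bijection. Indeed, $b_{p-1}$ determines entry $a$ of $\pi(g_i^pw)$. Once that entry and the entries in $S\setminus\{i,j\}$ are fixed, $z$ gives a bijection between entries $i$ and $j$.

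Put $t=8/\varepsilon^2$. An $a$-free tuple is *$a$-rich* if at least $\varepsilon s$ of its $s$ cycles have length greater than $t$. Otherwise it is *$a$-poor*.

**Lemma 10.** *With probability at least $1-2n^{-s}$, every component containing an $a$-rich tuple, for any $a$, is large.*

**Proof.** A *window* is a sequence of $t$ distinct consecutive tuples on a cycle of some $g_i$. For $v$ in the window and $j\in S\setminus\{i\}$, the pair $(v,j)$ is a *repeat* if $\tau_j(v)=\tau_j(v')$ for an earlier tuple $v'$ of the window. A window is *bad* if it has more than $2\varepsilon ts$ repeats. Direction $i$ is *bad at $w$* if the $g_i$-cycle of $w$ contains a bad window avoiding $w$. A cycle is *short* if its length is at most $L=n^{1-\varepsilon}$, and *long* otherwise.

*Step 1. Except with probability $n^{-s}$, every $a$-free tuple has fewer than $\varepsilon s$ bad directions, for every $a$.*

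Condition as in (B), and fix $i$, $j$ and the position of a window. Reveal in order only the $t+1$ values $b_p$ relevant to that position. Each new target repeats an earlier one with probability at most $2t/n$. So more than $\varepsilon t$ repeats occur in direction $j$ with probability at most $2^t(2t/n)^{\varepsilon t}$.

In a bad window, this happens for more than $\varepsilon s$ directions $j$. By Markov's inequality and a union bound over positions, direction $i$ is bad with probability at most

$$n\varepsilon^{-1}2^t(2t/n)^{\varepsilon t}\le n^{-\varepsilon t/2}.$$

By independence, at least $\varepsilon s$ directions are bad with probability at most $2^sn^{-4s}$. By (2) there are at most $n^{s+1}$ pairs $(w,a)$, and the claim follows.

*Step 2. Except with probability $n^{-s}$, every window that is not bad contains a tuple with at most $3\varepsilon s$ short cycles in the other directions.*

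Fix $a$, the direction $i$ and the first tuple $v$. Condition on $\pi_a$, $\pi_i$ and $\pi(v)$. This determines the window and all its targets. If the assertion fails, more than $\varepsilon ts$ pairs $(v',j)$ are not repeats and have short cycles.

For each $j$, the tuples in these pairs have the same $j$th entry and distinct targets. Lemma 8 therefore applies, independently for different $j$. The failure probability is at most

$$2^{ts}\big(tL/(n-1)\big)^{\varepsilon ts}\le n^{-4s}.$$

There are at most $sn^{s+1}$ choices of $(a,i,v)$, and the claim follows.

*Step 3.* Assume both conclusions, and let $w$ be $a$-rich. It has a cycle of length greater than $t$ in a direction that is not bad. A window on this cycle contains a tuple with at least $s-1-3\varepsilon s>\varepsilon s$ long cycles. One of these is in a direction that is not bad, and so contains a tuple with at most $3\varepsilon s$ short cycles in all.

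Hence the set $Y$ of tuples in the component of $w$ with at most $3\varepsilon s$ short cycles is non-empty. Each member of $Y$ has long cycles in at least $(1-4\varepsilon)s$ directions that are not bad. Dividing such a cycle into windows shows that it contains at least $\lfloor(L-1)/t\rfloor\ge n^{1-2\varepsilon}$ members of $Y$. By Lemma 9,

$$|Y|\ge n^{(1-2\varepsilon)(1-4\varepsilon)s}\ge n^{(1-6\varepsilon)s}.\qquad\square$$

To describe the remaining obstruction, we define *exceptional* tuples $u\in M^k$.

- If $k\ge s+2$, then $u$ is exceptional if it agrees with some tuple of $z$ in at least $s+1$ of the first $s+2$ indices.
- If $k=s+1$, an *intercalate* consists of four tuples of $z$ forming a Latin subsquare of order two in a plane whose three indices include $k$. Its *box* is the $2\times2\times2$ set of tuples that it spans. Then $u$ is exceptional if it lies in such a box.

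Let $\xi(z)$ be the fraction of tuples of $M^k$ that are exceptional. Always $\xi(z)\le1$, and

$$\xi(z)\le(s+2)/n\qquad\text{if }k\ge s+2. \tag{5}$$

**Proposition 11.** *The probability that $\Gamma$ has a small component is at most*

$$\xi(z)\Big(\frac n{2n-2}\Big)^s+O(n^{-s/5}).$$

**Proof.** By Lemma 10, we may assume that every tuple of a small component is $a$-poor whenever it is $a$-free. For $w\in x\setminus z^\pi$, let $a(w)$ be the least $a$ for which $w$ is $a$-free. It is determined by $\pi(w)$.

With $a=a(w)$, say that direction $i$ *separates* at $w$ if $\tau_j(g_iw)\ne\tau_j(w)$ for at least half of the $j\in S\setminus\{i\}$. Call $w$ *rigid* if no direction separates at $w$.

*Step 1. Except with probability $n^{-s/5}$, every tuple of $x$ in a small component is rigid.*

Suppose that $i$ separates at $w$, and that $w$ and $g_iw$ are both $a(w)$-poor. Then there are sets $D'\subseteq D\subseteq S$, with $i\notin D'$, such that:

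- $|D|\ge(1-\varepsilon)s$ and $|D'|\ge(s-1)/2-2\varepsilon s$;
- the cycles of $w$ in the directions of $D$ have length at most $t$;
- in each direction of $D'$, the targets of $w$ and $g_iw$ differ, and the cycle of $g_iw$ also has length at most $t$.

In particular $|D|+|D'|\ge1.22s$. Condition on $\pi(w)$ and $\pi_{a(w)}$, reveal $\pi_i$, and then reveal the other permutations. By (A) and Lemma 8, given sets $D,D'$ have these properties with probability at most $(2t/(n-1))^{|D|+|D'|}$. The total probability is at most

$$s\,3^sn^s\big(2t/(n-1)\big)^{1.22s}\le n^{-s/5}.$$

*Step 2. For every $w\in x$,*

$$\Pr(w\text{ is rigid}\mid\pi(w))\le(n-1)^{-s}. \tag{6}$$

Use (B). For each $j$, the equation $T_j(b_0,b_1)=\tau_j(w)$ has a unique solution $b_1$. At most one value $b_i^*$ can solve more than half of these equations, and this value is determined by $\pi(w)$. So direction $i$ fails to separate with probability at most $1/(n-1)$. The directions are independent, which gives (6).

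*Step 3. Except with a further probability $n^{-s/2}$, the image $u=\pi(w)$ of every $w\in x$ in a small component is exceptional.*

Condition on a non-exceptional $u$. Suppose first that $k\ge s+2$. Then $w$ is free for both $a=s+1$ and $a=s+2$. In each direction $i$ its two targets differ, since otherwise a tuple of $z$ would agree with $u$ on $(S\setminus\{i\})\cup\{s+1,s+2\}$. Condition also on $\pi_{s+1}$ and $\pi_{s+2}$. By (A) and Lemma 8, $w$ is poor for both indices with probability at most

$$2^s\big(2t/(n-1)\big)^{2(1-2\varepsilon)s}\le n^{-3s/2}.$$

Suppose next that $k=s+1$ and $u\notin z$. We claim that $b_i^*\ne\tau_i(w)$ whenever $b_i^*$ exists. Otherwise, for some $j$ and some symbol $y$, the plane through $u$ with indices $(i,j,k)$ would contain the four tuples

$$(u_i,u_j,y),\quad(\tau_i,u_j,u_k),\quad(u_i,\tau_j,u_k),\quad(\tau_i,\tau_j,y)$$

of $z$, where $\tau_i=\tau_i(w)$ and $\tau_j=\tau_j(w)$. These form an intercalate whose box contains $u$, a contradiction.

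By (B), given $b_1=b_i^*$, the cycle in direction $i$ therefore has length at most $t$ with probability at most $t/(n-2)$. So $w$ is both rigid and poor with probability at most

$$(n-1)^{-s}2^s\big(t/(n-2)\big)^{(1-\varepsilon)s}\le n^{-3s/2}.$$

In both cases, summing over $w$ proves the claim.

*Step 4.* Every non-trivial component has size at least $2^s$. To see this, choose $a$ for which it contains an $a$-free tuple, and apply Lemma 9 to its $a$-free tuples with $\ell=2$ and $d=s$.

Since $\pi(w)$ is uniform in $M^k$, inequality (6) shows that the expected number of rigid tuples with exceptional image is at most $\xi(z)n^s(n-1)^{-s}$. Outside the events already excluded, a small component supplies at least $2^s$ such tuples. Markov's inequality completes the proof. □

### 5.3. The graph of the polytope

**Theorem 12.** *There is an absolute constant $n_1$ with the following property. If $n\ge n_1$, $2\le s<k$, and $x,z$ are vertices of $P_{n;I}^{(k,s)}$, then*

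$$\Pr(z^\pi\text{ is not adjacent to }x)\le\xi(z)\Big(\frac n{2n-2}\Big)^s+n^{-\varepsilon}.$$

**Proof.** By Lemma 1, non-adjacency requires that $z^\pi=x$, or that $\Gamma$ has two large components, or that it has a small one. The first event has probability at most $1/n$. Propositions 7 and 11 bound the other two. □

**Theorem 13.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $1\le s<k$, the polytope $P_{n;I}^{(k,s)}$ is either empty or has diameter exactly two.*

**Proof.** Remark 2 gives the lower bound. For $k=2$, the upper bound is the theorem of [4] that the two-index assignment polytope has diameter at most two. For $s=1$ and $k\ge3$, it follows from Proposition 3.

For $s\ge2$, the bound in Theorem 12 is less than $1/3$ once $n$ exceeds an absolute constant. Given vertices $x$ and $y$, the random vertex $x^\pi$ is therefore adjacent to both with probability at least $1/3$. □

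To show that the graph is almost complete, it remains to control $\xi(z)$ when $k=s+1$. We use Keevash's theorem [11, Theorem 1.8] that, for fixed $s$, the number of solutions with $k=s+1$ is $(n/e^s+o(n))^{n^s}$. For Latin squares, much stronger bounds than the next lemma are known [13].

**Lemma 14.** *Fix $s\ge2$ and let $k=s+1$. The average of $\xi(z)$ over all solutions $z$ tends to zero as $n\to\infty$.*

**Proof.** Fix $\eta>0$. Each box has eight tuples. By symmetry, it therefore suffices to show that only a fraction $o(1)$ of the solutions have at least $\eta n^{s+1}$ intercalates with indices $\{1,2,k\}$.

Regard such a solution as a function $M^s\to M$, and call its first two arguments row and column. The intercalates through a cell have distinct opposite rows and distinct opposite columns. There are thus at most $n$ of them, and so at least $3\eta n^s$ cells lie in at least $\eta n$ intercalates each.

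Choose $R,C\subseteq M$ by including each element independently with probability $n^{-1/3}$. For each of these cells, the probability that no intercalate through it has its opposite row in $R$ and its opposite column in $C$ is at most $\exp(-\eta n^{1/3})$. For large $n$ we can therefore fix $R$ and $C$, each of size at most $2n^{2/3}$, that serve all these cells. Let $Y$ consist of those cells among them whose own row is outside $R$ and whose own column is outside $C$. Then $|Y|\ge2\eta n^s$.

The solution is determined by $R$, $C$, $Y$, its values outside $Y$, and one opposite row $r'\in R$ for each cell of $Y$. Indeed, suppress the last $s-2$ arguments and let $(r,c)\in Y$. The opposite column is the unique $c'\in C$ with $z(r,c')=z(r',c)$, and then $z(r,c)=z(r',c')$. All cells consulted lie outside $Y$. Hence the number of such solutions is at most

$$4^n\,2^{n^s}\,n^{n^s}\,(2n^{-1/3})^{2\eta n^s},$$

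which is a fraction $o(1)$ of the total. □

**Theorem 15.** *For every $\eta>0$ there is $n(\eta)$ such that, for all $n\ge n(\eta)$, $k\ge3$ and $1\le s<k$, every vertex of $P_{n;I}^{(k,s)}$ is adjacent to at least a fraction $1-\eta$ of the vertices.*

**Proof.** Proposition 3 covers $s=1$, so let $s\ge2$. If $z$ is a uniformly random solution, then so is $z^\pi$. The fraction of vertices not adjacent to $x$ is thus at most the average over $z$ of the bound in Theorem 12.

Choose $s_1$ with $(2/3)^{s_1}<\eta/2$. For $s\ge s_1$, the first term of that bound is less than $\eta/2$. For the finitely many $s<s_1$, its average tends to zero uniformly in $k$, by (5) and Lemma 14. The second term also tends to zero. □

**Corollary 16.** *Under the hypotheses of Theorem 15, suppose that the polytope has $N>0$ vertices. Then any fewer than $1/\eta$ vertices have a common neighbour. Moreover, every set $U$ of at most $N/2$ vertices is joined to its complement by at least $(1/2-\eta)N|U|$ edges.*

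**Proof.** Each vertex fails to be adjacent to at most $\eta N$ vertices. Both statements follow by counting. □

## 6. Concluding remarks

The interchanges of [1], applied at random, determine the diameter of every non-empty multi-index assignment polytope of sufficiently large order. By Lemma 1, the paths obtained are also edge paths of the linear relaxation. At such orders, an optimal integer solution is thus within two edges of any starting solution, even on $P_n^{(k,s)}$. This does not give a method for finding an optimum.

For Latin squares, Theorem 15 has a simple reading. Fix a square $x$ and choose a square $y$ uniformly at random. With probability tending to one, no third Latin square agrees in every cell with either $x$ or $y$.

The constant $n_0$ given by the proof is very large, and we have made no attempt to reduce it. The orders below $n_0$ are not settled here. It is natural to ask whether every non-empty $(k,s)$ assignment polytope has diameter at most two.
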